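# FORWARD-BACKWARD SPLITTING AT THE CRITICAL STEP SIZE: THE LIMIT OF THE TWO-STEP HALPERN-TYPE ALGORITHM AND A SHARP RATE FOR MIDPOINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable inclusions $0\in(A+B)x$ in a real Hilbert space, where $B$ is maximal monotone and $A$ is the $(1/\alpha)$-Lipschitz gradient of a convex function. An inertial Halpern-type algorithm with two forward-backward steps per iteration is analysed for arbitrary step sizes in $[\underline\lambda,2\alpha]$, $\underline\lambda>0$. Under the usual inertial safeguard and standard conditions on the weights, with no condition on their variation, the iterates are relatively norm compact. A correction that needs no further operator evaluation approaches the solution set in norm. The iterates themselves converge on every such problem if and only if one scalar recursion converges. We identify their limit, which need not be a solution. For the plain forward-backward method with step size $2\alpha$, the midpoints of consecutive iterates converge weakly to a solution, and their dimension-free worst-case residual has exact order $n^{-1/4}$.

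*2020 Mathematics Subject Classification:* 47H05, 47H09, 47J25, 90C25.

*Keywords:* Forward-backward splitting, Halpern iteration, critical step size, periodic point.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $F(S)$ is the fixed point set of a map $S$, and $P_Q$ is the metric projection onto a closed convex set $Q$. Recall that $A:H\to H$ is $\alpha$-inverse strongly monotone ($\alpha$-ism) if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad \forall x,y\in H.$$
Given such an $A$ and a maximal monotone operator $B$, we consider the problem
$$\text{find } x\in H \text{ such that } 0\in(A+B)x, \tag{1.1}$$
whose solution set is denoted by $\Omega$.

The forward-backward method [12, 17] iterates
$$T_\lambda:=J_\lambda(I-\lambda A),\qquad J_\lambda:=(I+\lambda B)^{-1}. \tag{1.2}$$
If $\Omega\ne\emptyset$ and $0<\lambda<2\alpha$, the iterates converge weakly and their residual is $O(n^{-1/2})$ (see [3, 6]). At the critical step size, the map
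$$T:=T_{2\alpha}$$
is only nonexpansive. Its orbits need not converge, although their Cesàro means converge weakly [2].

Strong convergence is usually obtained by adding a Halpern anchor [9]. Kitkuan *et al.* [11] combined the anchor with two forward-backward steps and proved the following.

**Theorem 1.1.** *Let $A$ be $\alpha$-ism, $B$ maximal monotone and $\Omega\neq\emptyset$. Suppose that $\tau_n,\gamma_n,s_n\in(0,1)$ satisfy $\tau_n\to0$, $\sum\tau_n=\infty$ and $\liminf(1-\gamma_n)(1-s_n)>0$, and that $0<\liminf\lambda_n\le\limsup\lambda_n<2\alpha$. Then*
$$x_{n+1}=\tau_nu+(1-\tau_n)\Big(s_nx_n+(1-s_n)T_{\lambda_n}\big(\gamma_nx_n+(1-\gamma_n)T_{\lambda_n}x_n\big)\Big)$$
*converges strongly to a point of $\Omega$.*

Adamu *et al.* [1] added an inertial step and a nonexpansive map $S$. They also let $\gamma_n,s_n\to0$ and asked only that $0<\underline\lambda\le\lambda_n<2\alpha$. These choices allow the inner loop to tend to $T^2$, which may have more fixed points than $T$. In fact, [1, Theorem 3.6] fails on this part of its parameter range (Example 4.1). This suggests a question:

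*What does the two-step algorithm compute when its step sizes come arbitrarily close to $2\alpha$, and can a solution be recovered from it?*

The general theory of Halpern's iteration gives no answer. The conditions $\tau_n\to0$ and $\sum\tau_n=\infty$ suffice for an averaged map [5, 19]. They do not suffice for a nonexpansive map [20], for which one adds conditions such as $\sum|\tau_{n+1}-\tau_n|<\infty$ [21].

For gradient operators, exact worst-case rates are known for gradient descent with constant step size below $2\alpha$ [10] and for the proximal gradient method with step sizes up to $3\alpha/2$ [7]. For several common step size rules, averaging the iterates of gradient descent does not help [14]. Oscillations of period two occur in the reflection method of Motzkin and Schoenberg [15] and in gradient descent at the edge of stability [4, 13]. We know of no result that describes the anchored algorithm above at the critical step size, or that gives the midpoint rate for a general maximal monotone $B$.

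Motivated by [1, 11], we answer the question when $S=I$, $A$ is a gradient, $B$ is any maximal monotone operator and $\Omega\neq\emptyset$. The first two results below hold under Assumption 3.2.

- The iterates are relatively compact and approach $C:=F(T^2)$ in norm. A corrected sequence approaches $\Omega$ in norm (Theorem 3.9).
- The iterates converge on all such problems exactly when a scalar sequence $\{\xi_n\}$, determined by the parameters, has a limit $\xi$. If $\xi=0$, they converge to $P_\Omega u$. If $\xi>0$, they converge to the minimizer over $C$ of $\|c-u\|^2+(\xi^{-1}-1)d(c,\Omega)^2$ (Theorem 3.10).
- Without the anchor, the midpoints of an orbit of $T$ converge weakly to a solution, with residual $O(n^{-1/4})$ (Theorem 3.7). This order is optimal when the dimension is unrestricted, even if the last $\lfloor\sqrt n\rfloor+1$ midpoints are averaged (Theorem 4.4).

**Remark 1.2.** Limits selected by the ratio of two vanishing parameters are familiar from hierarchical fixed point problems [16]. Here the selection is produced by the step sizes and the relaxation $\gamma_n$, and the ratio need not converge. The gradient hypothesis cannot be dropped (Example 4.3). We do not treat $S\ne I$, and we use the safeguard $\epsilon_n/\tau_n\to0$, where [1] assumes only $\epsilon_n\to0$.

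## 2. Preliminaries

We collect the standard facts used below.

**Lemma 2.1.** *For $x,y\in H$ and $s\in[0,1]$:*

(i) $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$;

(ii) $\|sx+(1-s)y\|^2=s\|x\|^2+(1-s)\|y\|^2-s(1-s)\|x-y\|^2$;

(iii) *if $x_k\rightharpoonup a$ and $b_k\to b$, then $\|x_k-b_k\|^2-\|x_k-a\|^2\to\|a-b\|^2$.*

**Lemma 2.2.** ([3]) *If $h$ is convex and $A=\nabla h$ is $(1/\alpha)$-Lipschitz, then*
$$h(y)\ge h(x)+\langle Ax,y-x\rangle+\tfrac\alpha2\|Ax-Ay\|^2,\quad\forall x,y\in H.$$
*In particular $A$ is $\alpha$-ism. For $0<\lambda\le2\alpha$, the map $T_\lambda$ is nonexpansive and $F(T_\lambda)=\Omega$.*

**Lemma 2.3.** ([3]) *Let $S:H\to H$ be nonexpansive with $F(S)\neq\emptyset$. Then $F(S)$ is closed and convex, and $I-S$ is demiclosed at zero. If $S^{n+1}x-S^nx\to0$, then $\{S^nx\}$ converges weakly to a point of $F(S)$.*

**Lemma 2.4.** (cf. [22]) *If $a_n\ge0$, $\tau_n\in(0,1]$, $\sum\tau_n=\infty$ and $a_{n+1}\le(1-\tau_n)a_n+\tau_nb_n$, then $\limsup a_n\le\max\{0,\limsup b_n\}$.*

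**Remark 2.5.** Fix $p\in\Omega$. Replacing $A$, $B$, $\lambda$ by $\alpha(A-Ap)$, $\alpha(B+Ap)$, $\lambda/\alpha$ leaves $T_\lambda$ unchanged. After translating $p$ to the origin, we may therefore assume in all proofs that
$$\alpha=1,\qquad A0=0\in B0.$$
We then write $R=I-2A$, so that $T=J_2R$. Since $J_2$ is firmly nonexpansive,
$$\|Tx\|^2+\|Rx-Tx\|^2\le\|Rx\|^2\le\|x\|^2. \tag{2.1}$$

**Lemma 2.6.** *In the setting of Remark 2.5, let $0<\lambda\le2$ and $d=1-\lambda/2$. Then*
$$\|T_\lambda x-Tx\|\le d\|x-Tx\|,\qquad \|T_\lambda x\|^2\le\|x\|^2-d\|x-T_\lambda x\|^2.$$

*Proof.* From $x-2Ax-Tx\in2BTx$ we get $Tx=J_\lambda(x-\lambda Ax-d(x-Tx))$, which gives the first inequality.

Put $y=T_\lambda x$. Monotonicity of $B$ and the ism property give
$$\langle x-y,y\rangle\ge\lambda\langle Ax,y\rangle\ge\lambda\big(\|Ax\|^2-\|Ax\|\|x-y\|\big)\ge-\tfrac\lambda4\|x-y\|^2.$$
Now use $\|x\|^2-\|y\|^2=\|x-y\|^2+2\langle x-y,y\rangle$. □

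## 3. Main results

**Assumption 3.1.** *$A=\nabla h$ is $(1/\alpha)$-Lipschitz, $h:H\to\mathbb R$ is convex, $B$ is maximal monotone, and $\Omega\ne\emptyset$.*

**Assumption 3.2.** *The parameters $\tau_n\in(0,1)$, $\gamma_n,s_n\in[0,1)$, $\epsilon_n\ge0$ and $\lambda_n$ satisfy*

(AS1) *$\tau_n\to0$, $\sum\tau_n=\infty$ and $\epsilon_n/\tau_n\to0$;*

(AS2) *$\gamma_n\to0$ and $\sup s_n<1$;*

(AS3) *$0<\underline\lambda\le\lambda_n\le2\alpha$.*

**Algorithm 3.3.** *Two-step inertial Halpern-type algorithm with corrected output.*

**Step 0.** Choose $u,x_0,x_1\in H$ and set $n=1$.

**Step 1.** Choose $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$.

**Step 2.** Compute
$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=\gamma_nw_n+(1-\gamma_n)T_{\lambda_n}w_n,\\ y_n=s_nw_n+(1-s_n)T_{\lambda_n}z_n,\\ x_{n+1}=\tau_nu+(1-\tau_n)y_n,\\ \hat x_n=w_n+\dfrac{\alpha}{\lambda_n}\,(T_{\lambda_n}w_n-w_n).\end{cases}$$

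**Step 3.** Increase $n$ by one and return to Step 1.

**Remark 3.4.** The last line of the algorithm in [1] is $x_{n+1}=\tau_nu+\sigma_nw_n+\mu_nSy_n$, with $\tau_n+\sigma_n+\mu_n=1$. For $S=I$, it takes our form once $s_n$ is replaced by $1-\mu_n(1-s_n)/(1-\tau_n)$. Condition (AS2) is preserved if $\inf\mu_n>0$. The output $\hat x_n$ does not feed back into the iteration.

Assumption 3.1 is in force for the rest of this section. We write
$$C=F(T^2),\qquad P=P_\Omega,\qquad E=I-P.$$

**Lemma 3.5.** *The set $C$ is closed and convex, and $T$ is an affine isometry of $C$ onto itself. For $c\in C$, $p,p'\in\Omega$ and $0<\lambda\le2\alpha$,*
$$Pc=\tfrac12(c+Tc),\qquad\langle Ec,p-p'\rangle=0,\qquad Ec=\alpha(Ac-Ap),$$
$$T_\lambda c=Pc+(1-\lambda/\alpha)Ec. \tag{3.1}$$

*Proof.* Clearly $T(C)=C$. For $c,c'\in C$,
$$\|c-c'\|=\|T^2c-T^2c'\|\le\|Tc-Tc'\|\le\|c-c'\|.$$
So $T$ is an isometry on the convex set $C$, and hence is affine there. It follows that $m=(c+Tc)/2$ is fixed by $T$. For $p\in\Omega$, the equality $\|c-p\|=\|Tc-p\|$ gives $\langle c-Tc,m-p\rangle=0$. This proves the first two identities.

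Normalize at $p$. Since $\|Tc\|=\|c\|$, inequality (2.1) forces $Tc=Rc$. Thus $Ec=Ac$ and $0\in BTc$. As $T(C)=C$, every point of $C$ is a zero of $B$. The point $c-\lambda Ac$ belongs to $[c,Tc]\subset C$, so it is fixed by $J_\lambda$. This is (3.1). □

The next lemma is the only place where we need $A$ to be a gradient.

**Lemma 3.6.** *Let $q_n=T^nq_0$ and $d_0=d(q_0,\Omega)$. Then*
$$\sum_{j=0}^\infty\|q_{j+2}-q_j\|^2\le12d_0^2,\qquad\|q_{n+2}-q_n\|\le\frac{4d_0}{\sqrt{n+1}}. \tag{3.2}$$

*Proof.* Normalize at $Pq_0$. Adding the inequalities of Lemma 2.2 for the ordered pairs $(y,x)$, $(x,0)$ and $(0,y)$ gives
$$\langle Ay,x-y\rangle-\langle Ax,x\rangle+\|Ax\|^2+\|Ay\|^2-\langle Ax,Ay\rangle\le0.$$
On multiplying by $8$ and expanding $R=I-2A$, this becomes
$$\|x-Ry\|^2\le\|Rx-y\|^2+\big(\|x-y\|^2-\|Rx-Ry\|^2\big)+2\big(\|x\|^2-\|Rx\|^2\big).$$
Take $x=q_j$ and $y=q_{j+1}$. By (2.1) and the nonexpansiveness of $J_2$,
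$$\|q_j-Rq_{j+1}\|^2\le2\big(\|q_j\|^2-\|q_{j+1}\|^2\big)+\|q_j-q_{j+1}\|^2-\|q_{j+1}-q_{j+2}\|^2.$$
Since $\|q_0-q_1\|\le2d_0$, these terms sum to at most $6d_0^2$. By (2.1), $\sum_j\|Rq_{j+1}-q_{j+2}\|^2\le d_0^2$.

The triangle inequality in $\ell_2$ now gives the first bound, because $(\sqrt6+1)^2<12$. The second follows because $\|q_{j+2}-q_j\|$ is nonincreasing. □

**Theorem 3.7.** *Let $q_n=T^nq_0$, $m_n=(q_n+q_{n+1})/2$ and $d_0=d(q_0,\Omega)$. There is $c\in C$ such that*
$$q_{2n}\rightharpoonup c,\qquad q_{2n+1}\rightharpoonup Tc,\qquad m_n\rightharpoonup Pc\in\Omega.$$
*Moreover,*
$$\|m_n-Tm_n\|\le\frac{4d_0}{(n+1)^{1/4}}. \tag{3.3}$$

*Proof.* By Lemmas 2.3 and 3.6, $q_{2n}\rightharpoonup c$ and $q_{2n+1}\rightharpoonup c'$ for some $c,c'\in C$. For $a\in C$,
$$\|q_{2n+2}-a\|\le\|q_{2n+1}-Ta\|\le\|q_{2n}-a\|,$$
so $\lim\|q_{2n}-a\|=\lim\|q_{2n+1}-Ta\|$. By Lemma 2.1(iii), the left side is minimal only at $a=c$, and the right side only when $Ta=c'$. Hence $c'=Tc$ and $m_n\rightharpoonup Pc$.

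Put $r=\|q_{n+2}-q_n\|$. Lemma 2.1(ii) and nonexpansiveness give
$$\|Tm_n-m_{n+1}\|^2\le\tfrac14\big(\|q_n-q_{n+1}\|^2-\|q_{n+1}-q_{n+2}\|^2\big)\le d_0r.$$
The last step uses that the two norms are at most $2d_0$ and differ by at most $r$. Since $\|m_{n+1}-m_n\|=r/2$, (3.3) follows from (3.2). □

We now turn to Algorithm 3.3, under Assumption 3.2. Define
$$U_n=s_nI+(1-s_n)T_{\lambda_n}\big(\gamma_nI+(1-\gamma_n)T_{\lambda_n}\big),$$
$$t_n=1-\lambda_n/\alpha,\qquad\rho_n=s_n+(1-s_n)\,t_n\big(\gamma_n+(1-\gamma_n)t_n\big)\in[-\gamma_n,1].$$
Each $U_n$ is nonexpansive and fixes the points of $\Omega$. By Lemma 3.5,
$$U_n(Pc+\vartheta Ec)=Pc+\rho_n\vartheta Ec,\qquad c\in C,\ |\vartheta|\le1. \tag{3.4}$$
In particular, every $U_n$ maps the segment $[c,Tc]$ into itself.

Since $\|w_n-x_n\|\le\epsilon_n$, we can write
$$x_{n+1}=\tau_n(u+e_n)+(1-\tau_n)U_nx_n,\qquad e_n\to0. \tag{3.5}$$
In the normalization of Remark 2.5, $\|x_{n+1}\|\le\max\{\|x_n\|,\|u+e_n\|\}$. So $\{x_n\}$ is bounded. By Lemma 2.1(i), for all $c,c^+\in H$,
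$$\|x_{n+1}-c^+\|^2\le(1-\tau_n)\|x_n-c\|^2+2\big\langle\tau_n(u+e_n)+(1-\tau_n)U_nc-c^+,\,x_{n+1}-c^+\big\rangle. \tag{3.6}$$

Below, $K$ denotes constants that do not depend on the indices or on the number $\eta$. Put
$$\tau[l,n]=\sum_{j=l}^{n-1}\tau_j,\qquad r_n=\|x_n-T^2x_n\|.$$
Using (3.6) repeatedly with $c^+=U_nc$, we obtain, for $l\le n$ and $\|c\|\le\sup_j\|x_j\|$,
$$\|x_n-U_{n-1}\cdots U_lc\|^2\le\|x_l-c\|^2+K\tau[l,n]. \tag{3.7}$$

The step sizes may jump arbitrarily, so at first we can show only that $r_n$ is small at most indices.

**Lemma 3.8.** *Let $n_k\to\infty$ and $\eta\in(0,1)$. For large $k$ there are $l_k<n_k$ and $\delta_k>0$ such that $l_k\to\infty$, $\delta_k\to0$, $\tau[l_k,n_k]\to\eta$, $r_{l_k}\le\delta_k$, and*
$$\sum\{\tau_j:\ l_k\le j<n_k,\ r_{j+1}>\delta_k\}\to0.$$

*Proof.* We first show that
$$\|U_nx-T^2x\|^2\le K\big(\|x\|^2-\|U_nx\|^2\big),\quad\forall x\in H. \tag{3.8}$$
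Drop the index $n$, and put $d=1-\lambda/2$, $z=\gamma x+(1-\gamma)T_\lambda x$ and $v=T_\lambda z$. Lemma 2.6 gives $\|z-Tx\|\le(\gamma+d)\|x-Tx\|$ and $\|T_\lambda Tx-T^2x\|\le d\|x-Tx\|$. Therefore
$$\|Ux-T^2x\|\le s\|x-v\|+(\gamma+2d)\|x-Tx\|.$$
On the other hand, Lemmas 2.1(ii) and 2.6 give
$$\|x\|^2-\|Ux\|^2\ge(1-s)\Big[s\|x-v\|^2+(1-\gamma)(\gamma+d)\|x-T_\lambda x\|^2\Big],$$
and $\|x-T_\lambda x\|\ge(\lambda/2)\|x-Tx\|$. With (AS2) and (AS3), these estimates prove (3.8).

Let $\Delta_j=\|x_{j+1}-T^2x_j\|$. By (3.5), $\|x_{j+1}-U_jx_j\|\le K\tau_j$. Hence (3.8) telescopes to
$$\sum_{j=l}^{n-1}\Delta_j^2\le K(1+\tau[l,n]). \tag{3.9}$$
Comparing $x_{j+1}$ with $T^{2N}x_{j+1-N}$ and using (3.2), we get, for $j\ge N\ge1$,
$$r_{j+1}\le\frac K{\sqrt N}+2\sum_{i=0}^{N-1}\Delta_{j-i}.$$

By (AS1), we can choose $l_k'\to\infty$ with $\tau[l_k',n_k]\to\eta$. Put
$$\omega_k=\sum_{j=l_k'}^{n_k-1}\tau_jr_{j+1}.$$
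Over this range of $j$ we have $\sum\tau_j^2\to0$. For fixed $i$, (3.9) and the Cauchy-Schwarz inequality then give $\sum_j\tau_j\Delta_{j-i}\to0$. Thus $\limsup\omega_k\le K/\sqrt N$ for every $N$, so $\omega_k\to0$.

Set $\delta_k=\sqrt{\omega_k}+1/k$. The indices $j$ in the range with $r_{j+1}>\delta_k$ have total weight at most $\omega_k/\delta_k\to0$. Take $l_k=j+1$, where $j\ge l_k'$ is the first index with $r_{j+1}\le\delta_k$. □

**Theorem 3.9.** *Under Assumptions 3.1 and 3.2, the sequence $\{x_n\}$ of Algorithm 3.3 is relatively compact in norm, and*
$$d(x_n,C)\to0,\qquad d(\hat x_n,\Omega)\to0.$$
*More precisely, let $c_1\in C$ and*
$$c_{n+1}=P_C\big(\tau_nu+(1-\tau_n)(Pc_n+\rho_nEc_n)\big).$$
*Then $\|x_n-c_n\|\to0$ and $\|\hat x_n-Pc_n\|\to0$.*

*Proof.* Call a sequence of indices $n_k\to\infty$ *regular* if $r_{n_k}\to0$. Regular sequences exist by Lemma 3.8, and weak limits along them lie in $C$ by Lemma 2.3. Let $\beta<\infty$ be the supremum of $\limsup\|x_{n_k}-a\|^2$ over all regular sequences with $x_{n_k}\rightharpoonup a$. The main task is to prove that $\beta=0$.

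Fix $\eta\in(0,1)$, and choose a regular sequence with
$$x_{n_k}\rightharpoonup a,\qquad\lim\|x_{n_k}-a\|^2\ge\beta-\eta^2.$$
By Lemma 2.1(iii), every sequence $\{b_k\}$ contained in a compact set satisfies
$$\liminf\|x_{n_k}-b_k\|^2\ge\beta-\eta^2. \tag{3.10}$$

Take $l_k$ and $\delta_k$ from Lemma 3.8. Passing to a subsequence, we have $x_{l_k}\rightharpoonup c\in C$ and $\limsup\|x_{l_k}-c\|^2\le\beta$. The points
$$c_j^k=U_{j-1}\cdots U_{l_k}c$$
lie in the compact segment $[c,Tc]$. Among the indices $j\in(l_k,n_k]$ with $r_j\le\delta_k$, let $j_k$ maximize $\langle u-c_j^k,x_j-c_j^k\rangle$, and call the maximum $M_k$. After passing to a further subsequence,
$$x_{j_k}\rightharpoonup c'\in C,\qquad c^k_{j_k}\to c'',\qquad\|x_{j_k}-c'\|^2\to\beta'.$$

Apply (3.7) from $l_k$ to $j_k$, starting at $c$. With Lemma 2.1(iii), this gives
$$\beta'+\|c'-c''\|^2\le\beta+K\eta.$$
Next apply (3.7) from $j_k$ to $n_k$, starting at $c'$. The comparison points lie in $[c',Tc']$, so (3.10) gives
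$$\beta-\eta^2\le\beta'+K\eta.$$
Adding these inequalities, we find $\|c'-c''\|^2\le K\eta$. Consequently,
$$\lim M_k=\langle u-c'',c'-c''\rangle\le K\sqrt\eta.$$

Now iterate (3.6) from $l_k$ to $n_k$ along the points $c_j^k$. The errors $e_j$ and the indices with $r_{j+1}>\delta_k$ contribute $o(1)$. Hence
$$\|x_{n_k}-c^k_{n_k}\|^2\le e^{-\tau[l_k,n_k]}\|x_{l_k}-c\|^2+2\tau[l_k,n_k]\max\{M_k,0\}+o(1).$$
By (3.10),
$$\beta-\eta^2\le e^{-\eta}\beta+K\eta^{3/2}.$$
Thus $\beta(1-e^{-\eta})/\eta\le\eta+K\sqrt\eta$. Letting $\eta\to0$ shows that $\beta=0$.

Choose now $n_k\to\infty$ with $d(x_{n_k},C)\to\limsup d(x_n,C)$, and take $l_k$ from Lemma 3.8. Since $\beta=0$, a subsequence of $\{x_{l_k}\}$ converges strongly to a point of $C$. Then (3.7) gives $\limsup d(x_n,C)^2\le K\eta$ for every $\eta$. So $d(x_n,C)\to0$, and hence $r_n\to0$. Every subsequence is therefore regular, and $\beta=0$ gives relative compactness.

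It remains to compare $x_n$ with $c_n$. The sequence $\{c_n\}$ is bounded, since $\|c_{n+1}\|\le\max\{\|u\|,\|c_n\|\}$. The vector
$$v_n=\tau_nu+(1-\tau_n)U_nc_n-c_{n+1}$$
is normal to $C$ at $c_{n+1}$. Also $\|v_n\|\le\tau_nd(u,C)$, because $\tau_nP_Cu+(1-\tau_n)U_nc_n\in C$. Therefore
$$\langle v_n,x_{n+1}-c_{n+1}\rangle\le\tau_n\,d(u,C)\,d(x_{n+1},C)=o(\tau_n).$$
By (3.6) and Lemma 2.4, $\|x_n-c_n\|\to0$.

Finally, the maps $I+(\alpha/\lambda_n)(T_{\lambda_n}-I)$ are uniformly Lipschitz and agree with $P$ on $C$, by (3.1). Hence $\|\hat x_n-Pc_n\|\to0$. □

To decide whether $\{x_n\}$ itself converges, define
$$\xi_1=0,\qquad\xi_{n+1}=\tau_n+(1-\tau_n)\rho_n\xi_n. \tag{3.11}$$

**Theorem 3.10.** *Fix $\alpha$ and parameters satisfying Assumption 3.2. The sequence $\{x_n\}$ converges strongly for every problem satisfying Assumption 3.1 and every $u,x_0,x_1$ if and only if $\{\xi_n\}$ converges.*

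*In that case $\xi=\lim\xi_n\in[0,1]$, $x_n\to p_\xi$ and $\hat x_n\to P_\Omega p_\xi$, where $p_0=P_\Omega u$ and*
$$p_\xi=\operatorname*{argmin}_{c\in C}\Big\{\|c-u\|^2+\Big(\frac1\xi-1\Big)d(c,\Omega)^2\Big\},\qquad0<\xi\le1.$$

*Proof.* For $H=\mathbb R$, $A=I/\alpha$, $B=0$ and $u=1$, we have $U_n=\rho_nI$. Then (3.5) and Lemma 2.4 give $x_n-\xi_n\to0$. This proves necessity.

Suppose that $\xi_n\to\xi$. By induction, $|\xi_n|\le1$. Whenever $\xi_n<0$, we have $\xi_{n+1}\ge\xi_n+\tau_n$. Since $\sum\tau_n=\infty$, it follows that $\xi\ge0$.

*Case 1: $\xi>0$.* Put $p=p_\xi$. The map $E$ is affine on $C$, and Lemma 3.5 gives $\langle Ep,Ec-Ep\rangle=\langle Ep,c-p\rangle$ for $c\in C$. The optimality condition for $p$ is therefore
$$\langle u-Pp-\xi^{-1}Ep,\ c-p\rangle\le0,\quad\forall c\in C. \tag{3.12}$$
Fix $\varepsilon\in(0,1)$ and set
$$a_n=Pp+(1-\varepsilon)\frac{\xi_n}\xi Ep.$$
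For large $n$, $a_n\in[Pp,p]\subset C$. By (3.4) and (3.11),
$$\tau_nu+(1-\tau_n)U_na_n-a_{n+1}=\tau_nv,\qquad v:=u-Pp-\frac{1-\varepsilon}\xi Ep.$$
We have $a_n\to p-\varepsilon Ep$ and $d(x_n,C)\to0$. Hence (3.12) gives $\limsup\langle v,x_n-a_n\rangle\le K\varepsilon$, with $K$ independent of $\varepsilon$. By (3.6) and Lemma 2.4, $\limsup\|x_n-a_n\|^2\le2K\varepsilon$. Letting $\varepsilon\to0$ gives $x_n\to p$.

*Case 2: $\xi=0$.* Fix $\eta\in(0,1)$ and choose $l=l(n)\to\infty$ with $\tau[l,n]\to\eta$. Put $\pi_n=\prod_{j=l}^{n-1}\rho_j$.

If some factor $\rho_j$ is negative, then $|\pi_n|\le\gamma_j$. Otherwise (3.11) gives
$$\xi_n\ge-|\xi_l|+\big(1-e^{-\tau[l,n]}\big)\pi_n.$$
Together these show that $\pi_n\to0$.

Apply (3.7) with $c=P_Cx_l$. By (3.4), the comparison point is at distance $|\pi_n|\|Ec\|$ from $\Omega$. So $\limsup d(x_n,\Omega)^2\le K\eta$ for every $\eta$, that is, $d(x_n,\Omega)\to0$. With $p=P_\Omega u$, it follows that $\limsup\langle u-p,x_n-p\rangle\le0$. Now (3.6) with $c=c^+=p$ and Lemma 2.4 give $x_n\to p$.

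In both cases the assertion about $\hat x_n$ follows from Theorem 3.9. □

**Remark 3.11.** We have
$$1-\rho_n=(1-s_n)(1-t_n)(1+t_n-\gamma_nt_n).$$
If $(1-\rho_n)/\tau_n\to\kappa\in[0,\infty]$, then Lemma 2.4 applied to (3.11) gives $\xi=1/(1+\kappa)$. Three cases are worth recording.

- If $\limsup\lambda_n<2\alpha$, then $\xi=0$, in agreement with Theorem 1.1.
- If $\lambda_n\to2\alpha$ and $s_n\to0$, then $\kappa=\lim 2(2-\lambda_n/\alpha+\gamma_n)/\tau_n$ whenever this limit exists.
- If $\lambda_n=2\alpha$ and $\gamma_n=0$ for all $n$, then $x_n\to P_Cu$ for every $\{\tau_n\}$ satisfying (AS1).

## 4. Applications and Illustrations

### 4.1. Application to convex minimization problems

Let $B=\partial g$, where $g$ is proper, convex and lower semicontinuous, and suppose that $h+g$ has a minimizer. Then $\Omega=\operatorname{argmin}(h+g)$. Theorem 3.9 shows that $\hat x_n$ approaches the set of minimizers in norm for all parameters in Assumption 3.2. The next two examples show that $x_n$ need not do so, and that the selected minimizer can depend on $\xi$.

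**Example 4.1.** Take $H=\mathbb R$, $h(x)=x^2/2$, $g=0$, $u=1$ and $\alpha=1$. In the algorithm of [1], use $S=I$, no inertia, $\tau_n=1/(n+1)$ and
$$\gamma_n=s_n=\sigma_n=\epsilon_n=2-\lambda_n=(n+1)^{-2}.$$
All hypotheses of [1, Theorem 3.6] hold. By Remarks 3.4 and 3.11, $\xi=1$. Hence $x_n\to1$, whereas $\Omega=\{0\}$. The corrected sequence satisfies $\hat x_n\to0$.

**Example 4.2.** In $\mathbb R^2$, let $h(a,b)=a^2/2$, $\alpha=1$ and $u=(3,4)$, and let $g$ be the indicator function of the closed unit disc. Then $C$ is the disc and $\Omega=\{0\}\times[-1,1]$. For $\xi=0$, both sequences tend to $(0,1)$. For $\xi=1$, we get $x_n\to(3/5,4/5)$ and $\hat x_n\to(0,4/5)$.

### 4.2. Application to image restoration problems

Consider the model used in [1], namely $h(x)=\frac12\|Gx-b\|^2$ with $g$ a positive multiple of $\|x\|_1$. Let $\alpha=\|G\|^{-2}$. For $c\in C$, Lemma 3.5 gives
$$G^*G\,Ec=\|G\|^2Ec.$$
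So every cluster point of $\{x_n\}$ differs from a minimizer by a vector in the top eigenspace of $G^*G$.

Suppose $G$ is a periodic convolution whose kernel is nonnegative, has sum one, and is positive on a $2\times2$ block of pixels. The top eigenspace then consists of the constant images. In this case the only asymptotic error in $x_n$ is a uniform shift in brightness, and $\hat x_n$ removes it.

### 4.3. The gradient hypothesis

**Example 4.3.** Let $Q$ be the rotation of $\mathbb R^2$ through $\pi/2$. Take $A=(I-Q)/2$, which is $1$-ism, and $B=0$. With $\lambda_n=2$ and $\gamma_n=s_n=\theta_n=0$, the algorithm reads
$$x_{n+1}=\tau_nu-(1-\tau_n)x_n,$$
and $\xi_n\to1$. Let $\tau_n=(n+1)^{-1}$ for odd $n$ and $\tau_n=(n+1)^{-2}$ for even $n$. Then $(-1)^nx_n\to u$. For $u\ne0$, the iterates diverge and $d(\hat x_n,\Omega)\to\|u\|/\sqrt2$. Thus Theorems 3.9 and 3.10 fail for general $\alpha$-ism operators.

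### 4.4. An example in $L_2([0,1])$

We finally show that the exponent in (3.3) is optimal. As in [18], we prescribe finitely many points of the graph of $B$ and extend. The orbit first follows slow rotations, like those in the lower bound of [8] for the proximal point algorithm. It then turns onto a straight line along which the oscillation loses amplitude.

**Theorem 4.4.** *Let $n\ge4$ and $k=\lfloor\sqrt n\rfloor$. Let $a_0,\dots,a_k\ge0$ have sum one. There are a Hilbert space, a problem satisfying Assumption 3.1 with $\alpha=1$, and a point $q_0\notin\Omega$ such that, in the notation of Theorem 3.7, the point $\bar m=\sum_{j=0}^ka_jm_{n-j}$ satisfies*
$$\|\bar m-T\bar m\|\ge10^{-6}\,n^{-1/4}\,d(q_0,\Omega).$$
*The operator $A$ can be taken to be an orthogonal projection of rank one.*

*Proof.* Let $X$ be the complex space $L_2([0,1])$ with the real inner product $\operatorname{Re}\int f\bar g$. Let $H=\mathbb R\times\mathbb R\times X$ and $h(\sigma,\sigma',y)=\sigma^2/2$. Then $R$ changes the sign of the first coordinate. Put
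$$\varepsilon=10^{-4}n^{-1/2},\qquad\mu=\varepsilon/12,\qquad\varrho=1-\varepsilon^2/2,\qquad N=n-2k\ge0.$$

*Step 1: the rotations.* Let $M$ be multiplication by $\varrho^{-1}e^{-\mathrm i\varepsilon\omega}-1$, $\omega\in[0,1]$. This function has nonnegative real part, so $M$ is monotone. Also $\|M\|\le2\varepsilon$. Define
$$\phi_l(\omega)=\varrho^{-l}e^{-\mathrm il\varepsilon\omega},\qquad\nu(\omega)=e^{\mathrm i\pi\omega/2}.$$
Then $\phi_{l+1}-\phi_l=M\phi_l$ and $\|\nu\|=1$.

For $0\le l\le n$, write $\theta=l\varepsilon$. We have $\varrho^{-l}\le1+\theta\varepsilon$ and $\theta\varepsilon\le\min\{1,\theta\}$. Hence $\|\phi_0-\phi_l\|\le3\min\{1,\theta\}$, and
$$\langle\nu,\phi_0-\phi_l\rangle=\frac2\pi-\frac{\varrho^{-l}\cos\theta}{\pi/2+\theta}\ge\frac{\theta(2/\pi-\varepsilon)}{\pi/2+\theta}\ge\frac16\min\{1,\theta\}. \tag{4.1}$$
Since also $\langle\nu,\phi_0\rangle=2/\pi$, we obtain
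$$\langle\nu,\phi_0-y\rangle\ge\frac{\|\phi_0-y\|}{18},\qquad y\in Y:=\{0,\phi_0,\dots,\phi_N\}.$$

*Step 2: the turn.* Let $v=M\phi_0+\mu\nu$. Then $\|v\|\le3\varepsilon$, and (4.1) with $l=1$ gives $\langle\nu,v\rangle\le-\mu$.

For $y\in Y$, put $D=\phi_0-y$, so that $v-My=MD+\mu\nu$. For $0\le t\le2k+2$, we get
$$\langle v-My,\ \phi_0-tv-y\rangle\ge\Big(\frac\mu{18}-6t\varepsilon^2\Big)\|D\|+t\mu^2\ge t\mu^2, \tag{4.2}$$
because $t\varepsilon\le3\cdot10^{-4}<1/1296$.

*Step 3: the orbit and the test point.* Define
$$q_j=\big((-1)^j,\,0,\,\phi_{N-j}\big),\qquad0\le j\le N,$$
$$q_{N+t}=\big((-1)^{N+t}(1-t\mu),\,0,\,\phi_0-tv\big),\qquad1\le t\le2k+1.$$
The vectors $b_j=Rq_{j-1}-q_j$ are
$$b_j=(0,0,M\phi_{N-j})\quad(1\le j\le N),\qquad b_j=\big((-1)^j\mu,0,v\big)\quad(j>N).$$
The prescribed average of the midpoints of these points has the form
$$\bar m=(\bar\sigma,0,\phi_0-\bar tv),\qquad|\bar\sigma|\le\mu/2,\qquad k\le\bar t\le2k+1.$$
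With $\zeta=\mu\sqrt k$, set
$$\hat q=\big(-\bar\sigma,\,-\zeta,\,\phi_0-(\bar t+1)v\big),\qquad\hat b=R\bar m-\hat q=(0,\zeta,v).$$

*Step 4: monotonicity.* Call $(0,0)$ and the pairs $(q_j,b_j)$ with $1\le j\le N$ *early*. Call the pairs with $N<j\le n+1$ *late*, and call $(\hat q,\hat b)$ the *test pair*. We check that $\langle b-b',q-q'\rangle\ge0$ for any two of these.

- For two early pairs, this follows from the monotonicity of $M$.
- For two late pairs, only the first coordinate contributes. Its contribution is zero for equal parity and positive otherwise.
- For an early pair and the late pair with index $N+t$, the first coordinate contributes at least $-t\mu^2$. The third contributes at least $t\mu^2$, by (4.2).
- For an early pair and the test pair, the first coordinate contributes zero and the second $-\zeta^2=-k\mu^2$. The third contributes at least $(\bar t+1)\mu^2$, by (4.2).
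- For a late pair and the test pair, the first coordinate contributes at least $\mu(1-(2k+2)\mu)$, the second $-k\mu^2$, and the third zero. The sum is positive because $(3k+2)\mu<1$.

Extend this monotone set to the graph of a maximal monotone operator, and call that operator $2B$. Then
$$0\in\Omega,\qquad Tq_{j-1}=q_j\quad(1\le j\le n+1),\qquad T\bar m=\hat q.$$
We have $d(q_0,\Omega)\le\|q_0\|\le2$. Since $k\ge\sqrt n/2$,
$$\|\bar m-T\bar m\|\ge\zeta\ge\frac{10^{-4}}{12\sqrt2}\,n^{-1/4}\ge10^{-6}\,n^{-1/4}\,d(q_0,\Omega).$$
Finally, $q_0\notin\Omega$ because $q_1\ne q_0$. □

Taking $a_0=1$ and comparing with (3.3), we see that the worst-case residual of $m_n$ under Assumption 3.1 has exact order $n^{-1/4}$. The example depends on $n$. We make no claim of sharpness in a fixed finite dimension or for operators $B$ that are subdifferentials.
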